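# Irrational Sum of Squares Certificates for SOS-Convex Programs with Rational Optimal Value

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a constraint qualification, minimizing an SOS-convex polynomial subject to a linear matrix inequality has an exact semidefinite programming (SDP) relaxation, whose solutions are sum of squares certificates of optimality. We determine how far this remains true in rational arithmetic. We construct strongly convex, SOS-convex polynomials with integer coefficients and global minimum zero that are not sums of squares over the rationals. In $n$ variables and degree at most $2d$, they exist precisely outside Hilbert's three cases. For even $n$ and $d\ge3$, a certificate can require a number field of degree at least $(d/2)^n$, whereas degree $(2d-1)^n$ always suffices. The upper bound rests on a structure theorem: an SOS-convex polynomial with minimum zero generates the same face of the sum of squares cone as a separable polynomial in suitable affine coordinates. Consequently, it has a positive semidefinite Gram matrix over the field generated by its coefficients and any one minimizer.

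**Key words.** SOS-convex polynomials, exact SDP relaxations, rational sums of squares, optimality certificates, algebraic degree.

## 1 Introduction

Jeyakumar and Li [4] proved that, under a closed cone constraint qualification, an SOS-convex semidefinite program has the same value as its first sum of squares relaxation, and that the relaxation attains this value. They deduced checkable characterizations of optimality in the form of polynomial identities. Their argument uses a lemma of Helton and Nie [2]: an SOS-convex polynomial with minimum zero is a sum of squares of real polynomials.

To verify such an identity exactly, one has to write down its coefficients. If the optimal value is irrational, then so is the identity. The question is whether *rational data and a rational optimal value* guarantee a rational certificate and, if they do not, how large a field is needed.

Without convexity, much is known. A positive definite Gram matrix can be rounded to a rational one [7], and sums of squares over totally real number fields descend to $\mathbb Q$ [3]. Scheiderer [10], answering a question of Sturmfels, found rational polynomials that are sums of squares over $\mathbb R$ but not over $\mathbb Q$. Laplagne gave an example that is a sum of squares over $\mathbb Q(2^{1/3})$ [5] and a strictly positive example [6]. To our knowledge, no convex example has been given. On the convex side, Slot, Steurer and Wiedmer [12] exhibited a rational convex sextic $f$ for which $f\le0$ has real solutions but no rational one. They left the quartic case open.

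This paper has three main results.

First, we show that rational certificates need not exist, even for a strongly convex, SOS-convex objective on the unit ball with optimal value zero. For a quartic in three variables, and for a sextic in two, the relaxation has an optimal solution over a real field exactly when that field contains $2^{1/7}$. With more variables, the degree of the required field grows exponentially. The construction combines a dimension count in the style of Hilbert (see [9]) with an observation used in [5, 10]: rational squares that vanish at a point also vanish at its Galois conjugates. What is new is that the count can be carried out in the interior of the SOS-convex cone.

Second, we show that the minimizer is the only source of irrationality in the sum of squares. We strengthen the Helton–Nie lemma by identifying the face of the sum of squares cone that an SOS-convex polynomial with minimum zero generates. This yields a Gram matrix over the field of the coefficients and a minimizer. No nondegeneracy is assumed, and the certificate of SOS-convexity need not be rational.

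Third, we combine these results. We find all dimensions and degrees in which rational certificates are guaranteed. For even $n$ and $d\ge3$, and for quartics, we determine the worst-case field degree up to a constant factor in the base of the exponential.

Section 2 collects preliminaries. Section 3 contains the examples and the lower bound. Section 4 proves the structure theorem, and Section 5 gives the resulting characterization. The Appendix bounds the algebraic degree of a minimizer.

## 2 Preliminaries on SOS-Convexity and Gram Matrices

Let $\Sigma^2$ denote the cone of sums of squares of real polynomials. We write $p\lesssim q$ if $Cq-p\in\Sigma^2$ for some $C>0$. A *Gram matrix* of $f$ is a symmetric matrix $W$ with $f=z^TWz$, where $z$ is a vector of monomials. A *real field* means a subfield of $\mathbb R$.

**Definition 2.1. (Certificate over a Field)** *A polynomial $f$ has a certificate over a real field $L$ if it has a positive semidefinite Gram matrix with entries in $L$.*

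By symmetric Gaussian elimination, this is equivalent to $f=\sum_jc_jq_j^2$ with $q_j\in L[x]$ and $0<c_j\in L$. Hence certificates are preserved by affine substitutions defined over $L$. For $L=\mathbb Q$, the condition says that $f$ is a sum of squares of rational polynomials.

A polynomial $f$ is *SOS-convex* if $\nabla^2f=M^TM$ for a real polynomial matrix $M$. Equivalently, $y^T\nabla^2f(x)y$ is a sum of squares in $(x,y)$.

**Lemma 2.1.** [1, Theorem 3.1], [2] *Let $f$ be SOS-convex. Then $\frac12f(x)+\frac12f(y)-f(\frac{x+y}2)$ is a sum of squares in $(x,y)$. If $f(a)=0$ and $\nabla f(a)=0$ for some $a\in\mathbb R^n$, then $f\in\Sigma^2$.*

The next fact is standard.

**Lemma 2.2.** *Let $p$ be a nonnegative convex polynomial with $p(0)=0$. Its zero set is the linear space $\{v:\partial_vp\equiv0\}$. In particular, this space is defined over any field containing the coefficients of $p$.*

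*Proof.* If $p(v)=0$, then $p$ vanishes on $[0,v]$ and hence on $\mathbb Rv$. So $0\le p(x+tv)\le\frac12p(2x)$ for all $t$, and the polynomial $t\mapsto p(x+tv)$ is constant. The converse is immediate. □

For fixed $n$ and $d$, let $\mathcal O$ be the set of polynomials $f$ of degree at most $2d$ such that $y^T\nabla^2f(x)y$ has a positive definite Gram matrix in the monomials $y_ix^\gamma$, $|\gamma|\le d-1$. Its members are SOS-convex and strongly convex. It is invariant under positive scalings of $f$ and of $x$. Put $\rho=x_1^2+\dots+x_n^2$.

**Lemma 2.3.** *The set $\mathcal O$ is open, and it contains $\sum_{j=1}^dc_j\rho^j$ whenever all $c_j>0$.*

*Proof.* The Hessian form of every polynomial of degree at most $2d$ has a Gram matrix in these monomials, and it can be chosen to depend linearly on the polynomial. This gives openness. The Hessian form of $\rho^j$ is $2j\rho^{j-1}\|y\|^2$ plus a sum of squares. Finally, $\rho^{j-1}\|y\|^2$ is a positive combination of all $(y_ix^\gamma)^2$ with $|\gamma|=j-1$. □

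## 3 SOS-Convex Programs without Rational Certificates

Let $f$ be SOS-convex of degree at most $2d$, and let $F(x)=F_0+\sum_ix_iF_i$ with symmetric matrices $F_i$. The problem studied in [4] and its relaxation are

$$(P)\qquad \inf\{f(x):F(x)\succeq0\},$$

$$(D)\qquad \max\{\mu: f-\operatorname{Tr}[ZF(x)]-\mu=z^TWz,\ Z\succeq0,\ W\succeq0\},$$

where $z$ lists the monomials of degree at most $d$. Our examples use the unit ball, given by

$$F(x)=\begin{pmatrix}I_n&x\\x^T&1\end{pmatrix}.\tag{3.1}$$

Suppose that $f$ has global minimum zero, attained at a point $a$ with $\|a\|<1$. By Lemma 2.1, both problems have value zero. Evaluating the identity in (D) at $a$ shows that every optimal solution has $Z=0$, because $F(a)\succ0$. Thus *(D) has an optimal solution over $L$ if and only if $f$ has a certificate over $L$.*

Let $\Gamma\subset\mathbb C^n$ be finite and stable under complex conjugation. Define

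$$I(\Gamma)=\{q\in\mathbb R[x]:\deg q\le d,\ q=0\text{ on }\Gamma\},$$

$$S(\Gamma)=\{h\in\mathbb R[x]:\deg h\le2d,\ h=0\text{ and }\nabla h=0\text{ on }\Gamma\}.$$

Their dimensions may be computed over $\mathbb C$. We call $\Gamma$ a *seed* for $(n,d)$ if the origin is its only real point and, with $s=\dim I(\Gamma)$,

$$\dim S(\Gamma)=\binom{n+2d}{n}-(n+1)|\Gamma|>\frac{s(s+1)}2,\qquad S(\Gamma)\cap\mathcal O\ne\emptyset.\tag{3.2}$$

The equality says that the conditions defining $S(\Gamma)$ are independent.

**Proposition 3.1. (Moving a Seed to a Galois Orbit)** *Suppose that $(n,d)$ has a seed with $N$ points. Let $g\in\mathbb Q[t]$ be irreducible of degree $N$, with exactly one real root $\theta$. Then there is $f\in\mathcal O\cap\mathbb Z[x]$ such that:*

(i) *$f$ has minimum zero, attained at a point $a\in\mathbb Q(\theta)^n$, which can be taken arbitrarily close to the origin;*

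(ii) *$f$ has no certificate over any real field over which $g$ is irreducible.*

*Proof.* Match the roots $\theta_1,\dots,\theta_N$ of $g$ with the points of the seed by a bijection that commutes with conjugation. Lagrange interpolation realizes this bijection by a map $u_0\in\mathbb R[t]^n$ of degree less than $N$. For real $u$ of degree less than $N$ near $u_0$, put $\Gamma_u=\{u(\theta_j):1\le j\le N\}$.

The linear conditions defining $S(\Gamma_u)$ depend continuously on $u$ and have full rank at $u_0$. Hence, near $u_0$, the space $S(\Gamma_u)$ has constant dimension, varies continuously, and meets the open set $\mathcal O$. Also $\dim I(\Gamma_u)\le s$ near $u_0$. Fix such a $u$ with rational coefficients.

The space $S(\Gamma_u)$ is defined over $\mathbb Q$, since its defining conditions say that $g$ divides $h\circ u$ and every $(\partial_ih)\circ u$. Its rational points are therefore dense in it. The products of two elements of $I(\Gamma_u)$ span a space $T$ of dimension at most $s(s+1)/2$. By (3.2), we can choose a rational

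$$f\in(S(\Gamma_u)\cap\mathcal O)\setminus T,$$

and we scale it to have integer coefficients. Both $f$ and $\nabla f$ vanish at $a=u(\theta)$, and $u_0(\theta)=0$. Convexity gives (i).

Suppose that $f=\sum_jc_jq_j^2$ with $q_j\in L[x]$ and $c_j>0$. Then $\deg q_j\le d$ and $q_j(a)=0$. If $g$ is irreducible over $L$, it divides each $q_j\circ u$, so $q_j\in I(\Gamma_u)$. This gives $f\in T$, a contradiction. □

We now construct seeds.

**Example 3.1. (Seven Points for Quartics in Three Variables)** Let $n=3$ and $d=2$. Let $p_1,p_2,p_3$ be the vertices of an equilateral triangle inscribed in the unit circle of $\mathbb R^2$, and let $p_0=0$. No three of these four points are collinear. Put

$$\Gamma=\{0\}\cup\{(p_j,\pm\sqrt{-1}):j=1,2,3\}.$$

Then $\rho$ vanishes on $\Gamma$. The spaces $I(\Gamma)$ and $S(\Gamma)$ split into parts that are even and odd in $x_3$. Below, $A$ and $B$ are polynomials in $(x_1,x_2)$, and "singular" means vanishing together with the gradient.

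An even quadratic $A+c\rho$ vanishes on $\Gamma$ exactly when $A$ vanishes at $p_0,\dots,p_3$. An odd quadratic $x_3B$ does so only if $B=0$. Hence $s=2+1=3$.

At the six nonreal points, $(x_1,x_2,\rho)$ are local coordinates. So an even quartic $A+B\rho+c\rho^2$, with $\deg A\le4$ and $\deg B\le2$, lies in $S(\Gamma)$ exactly when $A$ is singular at $p_0,\dots,p_3$ and $B$ vanishes at $p_1,p_2,p_3$.

The possible $B$ form a space of dimension three, and so do the possible $A$. For the latter, use projective coordinates in which $p_1,p_2,p_3$ are the coordinate points. The quartics singular at these points are the quadratic forms in $X_1X_2,X_1X_3,X_2X_3$. The quadratic map given by these three monomials is a local isomorphism at $p_0$, so $p_0$ imposes three further independent conditions. The even part thus has dimension $3+3+1=7$.

Consider an odd element $x_3(A+B\rho)$ of $S(\Gamma)$, with $\deg A\le3$ and $\deg B\le1$. Again $B$ vanishes at $p_1,p_2,p_3$, so $B=0$. The cubic $A$ is singular at these points, so it is a multiple of the product of the three sides of the triangle. Singularity at the origin requires $A(p_0)=0$, and hence $A=0$. Therefore

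$$\dim S(\Gamma)=7=35-4\cdot7>6.$$

Finally, $f_\tau=\rho\,(1-x_1^2-x_2^2+\tau\rho)$ belongs to $S(\Gamma)$ for all $\tau>0$. As $\tau\to\infty$, we have $\tau f_\tau(x/\sqrt\tau)\to\rho+\rho^2$. By Lemma 2.3, $f_\tau\in\mathcal O$ for large $\tau$. So $\Gamma$ is a seed.

**Example 3.2. (Quadratically Many Points in the Plane)** Let $n=2$ and $d=2k+1\ge3$. For $1\le j\le k$, let $C_j$ be the complex conic $\rho+j=0$, and put $d_j=d+2-2j\ge3$. These conics are disjoint and have no real points. Let $\Gamma$ consist of the origin and $d_j$ conjugate pairs on each $C_j$. Its size is

$$N_d=1+2(3+5+\dots+d)=\frac{(d+1)^2}2-1.$$

The polynomial $\rho\prod_{j=1}^k(\rho+j)^2$ lies in $S(\Gamma)$, and it lies in $\mathcal O$ by Lemma 2.3.

The coordinate $x_1+\sqrt{-1}\,x_2$ identifies $C_j$ with $\mathbb C\setminus\{0\}$. Polynomials of degree at most $r$ restrict onto the Laurent polynomials with exponents in $[-r,r]$. They can therefore satisfy any $2r+1$ or fewer Hermite interpolation conditions along $C_j$.

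Put $\pi_j=\prod_{1\le l<j}(\rho+l)$. Arbitrary values on $\Gamma$ are interpolated in degree at most $d$ by

$$\sum_{j=1}^k\pi_jh_j+\pi_{k+1}h_0,\qquad \deg h_j\le d_j,\quad h_0\text{ constant},$$

on choosing $h_1,\dots,h_k,h_0$ in this order. Similarly, arbitrary values and gradients are interpolated in degree at most $2d$ by

$$\sum_{j=1}^k\pi_j^2\big(h_j+(\rho+j)\tilde h_j\big)+\pi_{k+1}^2h_0,$$

with $\deg h_j\le2d_j$, $\deg\tilde h_j\le2d_j-2$ and $h_0$ affine. Here $h_j$ sets the $4d_j$ values and tangential derivatives on $C_j$. Then $\tilde h_j$ sets the $2d_j\le4d_j-3$ transversal derivatives. Later terms vanish to second order on $C_j$, and $h_0$ sets the value and gradient at the origin.

Both sets of conditions are thus independent. This gives $s=k+2$ and

$$\dim S(\Gamma)=2k^2+2k+3>\tfrac12(k+2)(k+3).$$

So $\Gamma$ is a seed. Note that $N_3=7$.

**Theorem 3.1. (Failure of Rational Attainment)** *Let $(n,2d)=(3,4)$ or $(2,6)$, and let $F$ be given by (3.1). There is a strongly convex, SOS-convex $f\in\mathbb Z[x]$ of degree $2d$, with global minimum zero attained in the open unit ball, such that (D) has an optimal solution over a real field $L$ if and only if $2^{1/7}\in L$.*

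*Proof.* Apply Proposition 3.1 to the seven-point seeds and $g=t^7-2$. A binomial of prime degree is irreducible over any field in which it has no root. This proves necessity. Sufficiency follows from Corollary 4.1 below, since the minimizer lies in $\mathbb Q(2^{1/7})^n$. □

**Remark 3.1. (Convex Quartics without Rational Witnesses)** The quartic of Theorem 3.1 has a unique zero, which is irrational by Corollary 4.1. Hence $f(x)\le0$ has a real solution but no rational one. This gives a negative answer for the convex quartic witness entry marked unknown in [12, Table 1]. Our polynomials come from a density argument, and we do not estimate their coefficients.

**Theorem 3.2. (Exponential Lower Bound)** *Suppose that $(n,d)$ has a seed with $N\ge5$ points, and let $b\ge1$. There is a strongly convex, SOS-convex integer polynomial $f$ of degree $2d$ in $bn$ variables, with global minimum zero attained in the open unit ball, such that*

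$$[L:\mathbb Q]\ge N^b$$

*for every real field $L$ over which $f$ has a certificate.*

*Proof.* The number $N$ is odd. We first choose monic $g_1,\dots,g_b\in\mathbb Z[t]$ of degree $N$, each with one real root, whose product has Galois group $\mathfrak S_N^b$.

For each $i$ and each of the cycle types $(N)$, $(N-1,1)$ and $(2,1,\dots,1)$, take a separate prime larger than $bN$. Modulo this prime, prescribe that the product is squarefree, that $g_i$ has the given factorization type, and that the other $g_j$ split into linear factors. The Chinese remainder theorem provides such polynomials. Adding $\tau t$, with $\tau$ a large multiple of all these primes, makes each $g_i$ increasing on $\mathbb R$. By Dedekind's theorem, the Galois group contains elements of the three types that act only on the roots of $g_i$. These elements generate the $i$th copy of $\mathfrak S_N$.

Let $\theta_i$ be the real root of $g_i$. Take $f_i$ and $a_i$ from Proposition 3.1, with $\sum_i\|a_i\|^2<1$, and put

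$$f(x^1,\dots,x^b)=f_1(x^1)+\dots+f_b(x^b).$$

Suppose that $f$ has a certificate over $L$. Substituting $x^j=a_j$ for $j\ne i$ gives a certificate of $f_i$ over $L(\theta_j:j\ne i)$. So $g_i$ is reducible over that field.

Let $H\le\mathfrak S_N^b$ be the Galois group of $\prod_ig_i$ over $L$. Its index is at most $[L:\mathbb Q]$. It contains no coordinate copy of the alternating group $\mathfrak A_N$. Indeed, the $i$th copy fixes all $\theta_j$ with $j\ne i$ and is transitive on the roots of $g_i$. It remains to show that this forces $|H|\le(N!/N)^b$.

Let $H_i$ be the $i$th projection of $H$, and put $B=\{i:H_i\supseteq\mathfrak A_N\}$. For $i\notin B$ we have $|H_i|\le N!/N$, since $N\ge5$. Let $H'$ be the kernel of $H\to\prod_{i\notin B}H_i$. No composition factor of $H/H'$ is isomorphic to $\mathfrak A_N$. Hence the projection of $H'$ to each coordinate $i\in B$ still contains $\mathfrak A_N$. The commutator subgroup $R=[H',H']$ is therefore normal in $H$, lies in $\mathfrak A_N^B$, and projects onto each factor.

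Scott's lemma [11] states that a subgroup of a product of nonabelian simple groups that projects onto every factor is a direct product of full diagonal subgroups, indexed by a partition of the factors. For $R$, no block of this partition is a singleton, so there are at most $|B|/2$ blocks.

An element of $H$ that is trivial in one coordinate of a block centralizes the corresponding diagonal subgroup. It is then trivial on the whole block, because $\mathfrak A_N$ has trivial centralizer in $\mathfrak S_N$. Using $N!\ge N^2$, we obtain

$$|H|\le(N!)^{|B|/2}(N!/N)^{b-|B|}\le(N!/N)^b.\qquad\square$$

## 4 Certificates over the Field of a Minimizer

The obstruction in Section 3 comes from the conjugates of the minimizer. We now show that there is no other obstruction. The difficulty is that $f$ may be degenerate both at its minimizer and at infinity. Before a Gram matrix can be rounded, we must identify the face of $\Sigma^2$ that $f$ generates.

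**Theorem 4.1. (Separable Model of an SOS-Convex Polynomial)** *Let $L$ be a real field, and let $f\in L[x]$ be SOS-convex with $f(0)=0$ and $\nabla f(0)=0$. After an invertible linear change of variables over $L$, there are $n'\le n$ and integers $1\le\alpha_j\le\beta_j$ such that*

$$f\lesssim\varphi\quad\text{and}\quad\varphi\lesssim f,\qquad\text{where }\ \varphi=\sum_{j=1}^{n'}\big(x_j^{2\alpha_j}+x_j^{2\beta_j}\big).$$

*Proof.* By Lemma 2.1, $f\in\Sigma^2$. By Lemma 2.2, we may remove the variables on which $f$ does not depend and assume that $f(v)>0$ for $v\ne0$. Write $f_r$ for the homogeneous component of $f$ of degree $r$.

*Step 1: the coordinates.* For $v\ne0$, the polynomial $t\mapsto f(tv)$ has even order $2\alpha(v)\ge2$ at zero and even degree $2\beta(v)$. Put

$$V_r=\{v:\alpha(v)\ge r\}\cup\{0\},\qquad W_r=\{v:\beta(v)\le r\}\cup\{0\}.$$

These are subspaces defined over $L$. Indeed, $V_1$ is the whole space. On $V_r$, the form $f_{2r}=\lim_{t\to0}t^{-2r}f(t\,\cdot)$ is convex and nonnegative, with zero set $V_{r+1}$. So Lemma 2.2 applies inductively. For $W_r$, use descending induction and $t\to\infty$.

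Any two flags of a vector space have a common adapted basis. Choose such a basis $e_j$ over $L$, use it for coordinates, and put $\alpha_j=\alpha(e_j)$ and $\beta_j=\beta(e_j)$. Then

$$V_r=\operatorname{span}\{e_j:\alpha_j\ge r\},\qquad W_r=\operatorname{span}\{e_j:\beta_j\le r\}.\tag{4.1}$$

*Step 2: the bound $f\lesssim\varphi$.* Let

$$\mathcal C=\{\sigma\in\Sigma^2:\sigma\lesssim\varphi\},\qquad U=\{q:q^2\in\mathcal C\}.$$

Then $U$ is a finite-dimensional vector space, and $\mathcal C$ is the cone of sums of squares of its elements. Moreover, $\Sigma^2\cap\operatorname{span}\mathcal C=\mathcal C$. Both $U$ and $\mathcal C$ are preserved by rescaling the variables separately. So $U$ and $\operatorname{span}\mathcal C$ are spanned by monomials. We use two facts.

(a) If $p(t)\ge0$ has order at least $2\alpha_j$ and degree at most $2\beta_j$, then $p(x_j)\in\mathcal C$.

(b) Every form of degree $r$ in the variables $x_j$ with $\alpha_j\le r\le\beta_j$ belongs to $U$.

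Fact (a) holds because nonnegative univariate polynomials are sums of squares. For (b), note that $x_j^r\in U$ by (a). Nonnegative binary forms are sums of squares, so $(\ell+\ell')^{2r}\lesssim\ell^{2r}+\ell'^{2r}$ for linear forms $\ell,\ell'$. Finally, $r$th powers of linear forms span the forms of degree $r$.

Let $\mathcal A$ be the set of square matrices $A$ with $f(Ax)\in\mathcal C$. It is closed under scalar multiples, and it is closed under midpoints by Lemma 2.1. So it is a vector space. By (a), it contains the coordinate projections $P_j$. Hence it contains the identity, which means $f\lesssim\varphi$.

*Step 3: a supporting functional.* Suppose that $\varphi\lesssim f$ fails. Then $f$ is not in the relative interior of $\mathcal C$. So there is a nonzero linear functional $E$ on $\operatorname{span}\mathcal C$ with

$$E\ge0\text{ on }\mathcal C,\qquad E(f)=0.\tag{4.2}$$

Every such functional has $E(\varphi)>0$, by the definition of $\mathcal C$.

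Define $G(A)=E(f(Ax))$ on $\mathcal A$. This is a nonnegative polynomial with $G(0)=G(I)=0$. It is convex, because the midpoint difference in Lemma 2.1, evaluated at $Ax$ and $A'x$, lies in $\Sigma^2\cap\operatorname{span}\mathcal C=\mathcal C$. By Lemma 2.2, $G(tI)=0$ for all $t$. Thus $E(f_r)=0$ for all $r$.

Let $\nu$ be the largest degree in which $E$ is nonzero. The functional

$$p\mapsto E(p_\nu)=\lim_{t\to\infty}t^{-\nu}E(p(tx))$$

is nonzero and satisfies (4.2). We replace $E$ by it and redefine $G$ accordingly. Since $E(\varphi)>0$, we have $\nu=2\delta$ for an integer $\delta\ge1$. Now $E$ vanishes on homogeneous polynomials of every degree other than $2\delta$.

Call $q\in U$ *null* if $E(q^2)=0$. By the Cauchy–Schwarz inequality, $E(qq')=0$ whenever $q$ is null and $q'\in U$. The null elements form a subspace containing every form in $U$ of degree different from $\delta$. Hence the component of degree $\delta$ of a null element is null.

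Put

$$J=\{j:\alpha_j\le\delta\le\beta_j,\ E(x_j^{2\delta})>0\}.$$

This set is nonempty because $E(\varphi)>0$. Each $j\in J$ has $\alpha_j=\delta$ or $\beta_j=\delta$. Otherwise $x_j^{2\delta}=x_j^{\delta-1}x_j^{\delta+1}$ would be a product of null elements.

For $j\notin J$ we have $G(P_j)=0$. Let $P=I-\sum_{j\notin J}P_j$. Lemma 2.2 gives $G(A+tP)=G(A)$ for all $A\in\mathcal A$ and $t\in\mathbb R$. Write $\nabla^2f=M^TM$. The polynomial

$$\frac{d^2}{dt^2}f((A+tP)x)\Big|_{t=0}=\|M(Ax)Px\|^2$$

lies in $\Sigma^2\cap\operatorname{span}\mathcal C=\mathcal C$, and $E$ vanishes on it. Therefore

$$\text{every entry of }M(Ax)Px\text{ is null, for every }A\in\mathcal A.\tag{4.3}$$

*Step 4: a rank one choice of $A$.* We choose $i\in J'\subseteq J$ according to two cases.

*Case 1: some $j\in J$ has $\alpha_j<\delta$.* Choose $i\in J$ with $\alpha_i$ minimal. Then $\beta_i=\delta$. Put $J'=\{j\in J:\beta_j=\delta\}$.

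*Case 2: every $j\in J$ has $\alpha_j=\delta$.* Choose $i\in J$ with $\beta_i$ maximal, and put $J'=J$.

Let $Y=\operatorname{span}\{e_j:j\in J'\}$. By (4.1), in both cases $Y\subseteq V_{\alpha_i}\cap W_{\beta_i}$ and $f_{2\delta}$ is positive on $Y\setminus\{0\}$. Moreover, $f_{2\delta}|_Y$ is the highest homogeneous component of $f|_Y$ in Case 1 and the lowest in Case 2.

Let $v$ minimize $f_{2\delta}$ on $\{y\in Y:y_i=1\}$. The Lagrange condition and Euler's identity give

$$v^T\nabla^2f_{2\delta}(v)\,y=c\,y_i\quad(y\in Y),\qquad c=2\delta(2\delta-1)f_{2\delta}(v)>0.$$

By (a), the map $Ax=x_iv$ belongs to $\mathcal A$.

Expand $M(tv)=\sum_rt^rM_r$. For $y\in Y$, the polynomial $\|M(tv)y\|^2=y^T\nabla^2f(tv)y$ has degree at most $2\delta-2$ in Case 1 and order at least $2\delta-2$ in Case 2. So $M_ry=0$ for all $r>\delta-1$ in Case 1, and for all $r<\delta-1$ in Case 2. In either case, comparing coefficients of $t^{2\delta-2}$ in $v^T\nabla^2f(tv)y$ gives

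$$(M_{\delta-1}v)^TM_{\delta-1}y=c\,y_i\qquad(y\in Y).$$

Consequently,

$$(M_{\delta-1}v)^TM_{\delta-1}Px=c\,(x_i-\ell),$$

where $\ell$ is a linear form in the variables $x_j$ with $j\in J\setminus J'$. The component of degree $\delta$ of $M(x_iv)Px$ is $x_i^{\delta-1}M_{\delta-1}Px$. By (4.3), the polynomial $x_i^{\delta-1}(x_i-\ell)$ is null.

In Case 2 we have $\ell=0$, so $x_i^\delta$ is null. This contradicts $i\in J$.

In Case 1, multiply by $\sum_{r=0}^\delta x_i^r\ell^{\delta-r}$, which lies in $U$ by (b). This gives

$$E(x_i^{2\delta})=E(x_i^{\delta-1}\ell^{\delta+1}).$$

Since $\alpha_i<\delta=\beta_i$, the form $x_i^{\delta-1}$ lies in $U$ and is null. Since $\alpha_j\le\delta<\beta_j$ for $j\in J\setminus J'$, we also have $\ell^{\delta+1}\in U$. So the right side is zero, which again contradicts $i\in J$. Hence $\varphi\lesssim f$. □

**Corollary 4.1. (The Helton–Nie Lemma over Any Real Field)** *Let $f\in L[x]$ be SOS-convex, with $f(a)=0$ and $\nabla f(a)=0$ for some $a\in L^n$. Then $f$ has a certificate over $L$. In particular, every rational SOS-convex form of degree at least two is a sum of squares of rational forms.*

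*Proof.* Translate $a$ to the origin and use the coordinates of Theorem 4.1. Let $w$ list the monomials spanning $U$. Then $w^Tw\lesssim\varphi\lesssim f$, so $f-\varepsilon w^Tw\in\mathcal C$ for small $\varepsilon>0$. Thus $f$ has a positive definite Gram matrix with respect to $w$. The Gram matrices of $f$ with respect to $w$ form an affine space defined over $L$. Its $L$-points are dense in it, so one of them is positive definite. □

**Corollary 4.2. (Field of the Optimality Certificate)** *Let the data of (P) lie in a real field $L$, and let $x^*$ be a minimizer. Suppose that $Z\succeq0$ satisfies*

$$\operatorname{Tr}[ZF_i]=\partial_if(x^*)\quad(1\le i\le n),\qquad\operatorname{Tr}[ZF(x^*)]=0.$$

*Then (D) has an optimal solution $(f(x^*),Z,W)$ in which $W$ has entries in $L(x^*)$. If all $F_i$ are diagonal, such a $Z$ exists with entries in $L(x^*)$.*

*Proof.* The conditions on $Z$ give

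$$f-f(x^*)-\operatorname{Tr}[ZF(x)]=f-f(x^*)-\nabla f(x^*)^T(x-x^*).$$

Corollary 4.1 applies to this polynomial over $L(x^*)$, and weak duality gives optimality. In the diagonal case the constraints are linear inequalities, so a diagonal multiplier exists. It solves a system of linear equations and inequalities over $L(x^*)$, and that system therefore has a solution in $L(x^*)$. □

**Remark 4.1. (The Multiplier)** The closed cone condition of [4] guarantees that $Z$ exists. For nondiagonal pencils we make no claim about its field. It is a dual solution of the linear SDP with objective $\nabla f(x^*)^Tx$, so that question belongs to linear semidefinite programming.

## 5 Characterizations of Rationality and Field Degree

Consider the SOS-convex polynomials $f\in\mathbb Q[x_1,\dots,x_n]$ of degree at most $2d$ with $\min_{\mathbb R^n}f=0$. Let $\Delta(n,d)$ be the least integer such that each of them has a certificate over some real number field of degree at most $\Delta(n,d)$.

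**Theorem 5.1. (Worst-Case Field Degree)** *For all $n,d\ge1$, we have $\Delta(n,d)\le(2d-1)^n$. Moreover,*

$$\Delta(n,2)\ge7^{\lfloor n/3\rfloor},\qquad \Delta(n,d)\ge\Big(\frac{(d+1)^2}2-1\Big)^{\lfloor n/2\rfloor}\quad\text{for odd }d\ge3.$$

*In particular, for even $n$ and every $d\ge3$,*

$$(d/2)^n\le\Delta(n,d)\le(2d-1)^n.$$

*Proof.* The upper bound follows from Corollary 4.1 and Lemma 6.1. The function $\Delta$ is nondecreasing in $d$ by definition. It is nondecreasing in $n$, since one can add the square of a new variable and later set that variable to zero. The lower bounds now follow from Theorem 3.2 and Examples 3.1 and 3.2. For the last assertion, $N_d\ge d^2/4$ when $d\ge3$ is odd, and $N_{d-1}=d^2/2-1\ge d^2/4$ when $d\ge4$ is even. □

**Theorem 5.2. (When Rational Certificates Are Guaranteed)** *For $n,d\ge1$, these conditions are equivalent.*

(i) *Every nonnegative SOS-convex $f\in\mathbb Q[x_1,\dots,x_n]$ of degree at most $2d$ is a sum of squares of rational polynomials.*

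(ii) *$n=1$, or $2d=2$, or $(n,2d)=(2,4)$.*

*Proof.* [(i) ⇒ (ii)] If (ii) fails, then $n\ge3$ and $2d\ge4$, or $n\ge2$ and $2d\ge6$. Theorem 3.1 supplies a counterexample.

[(ii) ⇒ (i)] A nonnegative rational univariate polynomial is a sum of rational squares [8]. A nonnegative rational quadratic has a unique Gram matrix in $1,x_1,\dots,x_n$, which is rational and positive semidefinite.

For $(n,2d)=(2,4)$, we use Scheiderer's classification [10, Theorem 4.1]. A nonnegative rational ternary quartic form that is not a sum of rational squares is a product of four complex linear forms. The four lines are in general position, and the absolute Galois group of $\mathbb Q$ acts on them as $\mathfrak A_4$ or $\mathfrak S_4$.

Suppose that the quartic homogenization of $f$ has this form. None of the lines is real, since the form does not change sign. Its real zeros are therefore the two points at which conjugate lines meet. The Galois group is transitive on the six intersection points of the lines, and these points are not collinear. So the line at infinity, being rational, contains none of them. Thus $f$ has exactly two zeros in $\mathbb R^2$. This is impossible for a nonnegative convex function. □

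## 6 Appendix: The Algebraic Degree of a Minimizer

For completeness, we prove the Bézout-type bound used above by a standard deformation argument. The complex critical set of $f$ need not be finite.

**Lemma 6.1.** *If a convex $f\in\mathbb Q[x_1,\dots,x_n]$ of degree at most $2d$ attains its minimum, then it has a minimizer $a$ with $[\mathbb Q(a):\mathbb Q]\le(2d-1)^n$.*

*Proof.* By Lemma 2.2, the minimizers form a translate of the rational subspace $\{v:\partial_vf\equiv0\}$. Restricting to a rational complement, we may assume that the minimizer $a$ is unique. Then $f$ is coercive.

Put $f_\varepsilon=f+\varepsilon\sum_ix_i^{2d}$. The resultant of the components of degree $2d-1$ of its partial derivatives is a nonzero polynomial in $\varepsilon$. By Bézout's theorem, the algebra $\mathbb Q(\varepsilon)[x]/(\nabla f_\varepsilon)$ has dimension $(2d-1)^n$. So each rational linear form $\ell$ satisfies an equation $\chi(\varepsilon,\ell)=0$ in this algebra, where $\chi\in\mathbb Q[\varepsilon,t]$ has degree at most $(2d-1)^n$ in $t$ and is not divisible by $\varepsilon$.

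For transcendental $\varepsilon>0$, a minimizer $a_\varepsilon$ of $f_\varepsilon$ satisfies $\chi(\varepsilon,\ell(a_\varepsilon))=0$. Also $f(a_\varepsilon)\le f(a)+\varepsilon\sum_ia_i^{2d}$, so $a_\varepsilon\to a$ as $\varepsilon\to0$. Hence $\ell(a)$ is a root of the nonzero polynomial $\chi(0,t)$. In particular, the coordinates of $a$ are algebraic. Choosing $\ell$ so that $\ell(a)$ is a primitive element of $\mathbb Q(a)$ gives the bound. □
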